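# An Elementary Proof of the Fractional Hypertree Width Bound for Regression over Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Schleich's dissertation *Learning Regression Models over Factorised Joins*. For a fixed join query $Q$, a least squares linear model over the result of $Q$ on a database $\mathbf D$ can be learned in time $O(|\mathbf D|^{\mathit{fhtw}(Q)})$, where $\mathit{fhtw}$ is the fractional hypertree width. Arithmetic and dictionary operations are counted at unit cost.

We give a short, self-contained proof. It consists of one cached recursion and one inequality, used twice: a weighted geometric mean is at least the smallest of its terms. It needs no factorised representation, no join algorithm as a subroutine, no entropy and no Hölder inequality. It covers cyclic queries, self-joins, duplicate rows and linearly dependent features, and it introduces no logarithmic factor.

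## 1 Introduction

Training data is often spread over several tables and assembled by a join. The join can be far larger than the tables, whereas a linear model learned from it has only a few parameters. Schleich [15, Theorem 3.3] showed that these parameters can be learned in time $O(|\mathbf D|^{\mathit{fhtw}(Q)})$ for a fixed query $Q$; see also [16]. For acyclic queries this is linear in the input, however large the join is.

### 1.1 Motivation and Challenges

The dissertation obtains its theorem by aggregating over a factorised join, whose size and construction time it imports from earlier work [14]. Other proofs evaluate the query along a tree decomposition [3, 9]. Written out in full, these arguments have three layers:

1. the AGM bound on the size of a join, proved with Shearer's entropy lemma or Hölder's inequality [5, 8, 13];
2. a join algorithm, with a proof that it runs within that bound [7, 12, 13, 17];
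3. a procedure that aggregates over the resulting tables or factorisation.

Most of the difficulty lies in the first two layers. A simpler proof has to remove them, since citing them only moves the work elsewhere.

### 1.2 Contributions

The contribution of this paper is a proof. The bound and the underlying method, backtracking with caching, are known.

The theorem allows constants that depend on the query, so it does not need the sharp AGM bound. Once such constants are accepted, Hölder's inequality can be replaced by the fact that a maximum is at most a sum. The resulting estimate bounds the work of the aggregation directly, including the work spent on values that fail to join. The first two layers thus become one short counting argument, and no bag of the decomposition has to be joined in advance.

The counting argument uses the weights of Ngo, Ré and Rudra [13] and an inequality that Kim, Ha, Fletcher and Han [11] used for sampling. Section 5 gives the details of this debt.

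### 1.3 Outline

**Section 2** fixes the definitions and the cost model. **Section 3** states two propositions, derives the theorem, and extends it to basis functions. **Section 4** describes the index used by the recursion. **Section 5** discusses related work, and **Section 6** concludes. The **Appendix** contains the remaining proofs.

## 2 Preliminaries

### 2.1 Joins and Tree Decompositions: A Primer

A join query $Q$ is the natural join of $m$ relations over a non-empty set $V$ of attributes. Equi-joins take this form after renaming, and each occurrence of a table in a self-join counts as a relation. We write $R\ni A$ if relation $R$ has attribute $A$. Relations may contain duplicate rows, and $N=|\mathbf D|$ is the number of rows in the database. We assume that no relation is empty, since otherwise the join is empty.

For a tuple $t$ over a set $S\subseteq V$, let

$$n_R(t)=\text{the number of rows of $R$ that agree with $t$ on their common attributes.}$$

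We write $(t,a)$ for the extension of $t$ by a value $a$ for an attribute $A\notin S$. Then $n_R(t,a)\le n_R(t)$, and

$$\sum_a n_R(t,a)=n_R(t)\qquad\text{if } R\ni A. \tag{2.1}$$

The tuple $t$ is *consistent* if $n_R(t)\ge1$ for every $R$, and $C(S)$ denotes the set of consistent tuples over $S$. The empty tuple is consistent, and so is every restriction of a consistent tuple. The join $Q(\mathbf D)$ consists of the tuples $x\in C(V)$, each with multiplicity $\prod_R n_R(x)$.

A *fractional edge cover* of $B\subseteq V$ assigns a weight $\lambda_R\ge0$ to each relation so that $\sum_{R\ni A}\lambda_R\ge1$ for all $A\in B$. The least total weight of such a cover is $\rho^*(B)$.

A *tree decomposition* of $Q$ is a rooted tree with a *bag* $B_u\subseteq V$ at each node $u$, such that:

- the attributes of each relation lie together in some bag;
- the nodes whose bags contain a given attribute form a connected subtree.

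Its *width* is $\max_u\rho^*(B_u)$, which is at least 1. The *fractional hypertree width* $\mathit{fhtw}(Q)$ is the least width of a tree decomposition of $Q$ [8].

**Example 2.1** Let $Q=R_1(A_1,A_2)\bowtie R_2(A_2,A_3)\bowtie R_3(A_1,A_3)\bowtie R_4(A_3,A_4)$. Take a root with bag $\{A_1,A_2,A_3\}$ and one child with bag $\{A_3,A_4\}$. Weights $1/2$ on $R_1,R_2,R_3$ cover the first bag, and weight 1 on $R_4$ covers the second. Hence $\mathit{fhtw}(Q)\le3/2$. □

**Cost model.** As in [15], we measure data complexity, so the query, its decomposition and the number of features are fixed. An arithmetic operation takes constant time, and so does a dictionary insertion or lookup whose key consists of constantly many values. Section 4 recalls how such dictionaries are realised.

### 2.2 Linear Regression: A Primer

Choose numerical attributes as features $x_1,\dots,x_p$ and label $x_{p+1}$, and put $x_0=1$ for the intercept. Learning means finding parameters $\theta$ that minimise

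$$J(\theta)=\frac12\sum_{x\in Q(\mathbf D)}\Big(\sum_{k=0}^p\theta_kx_k-x_{p+1}\Big)^2,$$

where sums over $Q(\mathbf D)$ respect multiplicities. In terms of the *cofactors*

$$\mathrm{Cofactor}[j,k]=\sum_{x\in Q(\mathbf D)}x_jx_k,$$

the gradient is

$$\frac{\partial J}{\partial\theta_j}=\sum_{k=0}^p\mathrm{Cofactor}[j,k]\,\theta_k-\mathrm{Cofactor}[j,p+1]. \tag{2.2}$$

A minimiser always exists: project the column of labels orthogonally onto the span of the feature columns. The minimisers are exactly the solutions of the linear system $\nabla J=0$, which has constant size. Given the cofactors, Gaussian elimination therefore finds a minimiser in constant time, whether or not the system is singular. By (2.2), a step of batch gradient descent also takes constant time.

## 3 Regression on Joins

It remains to compute the cofactors. We do so with two insights.

The **first insight** concerns the cost of extending tuples. To find the consistent extensions of $t$ by an attribute $A$, it is enough to search the relation that has $A$ and the fewest rows agreeing with $t$. This takes time $O(d_A(t))$, where

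$$d_A(t)=\min_{R\ni A}n_R(t).$$

A single search may be long, but the searches within a bag are short in total.

**Proposition 3.1** *Let $S\subseteq B\subseteq V$. Then $|C(S)|\le m^{|S|}N^{\rho^*(B)}$, and for every $A\in B$,*

$$\sum_{t\in C(S)}d_A(t)\le m^{|S|}N^{\rho^*(B)}.$$

The **second insight** is that, with caching, a sum over the join can be computed by such searches alone, each performed at most once per bag.

**Proposition 3.2** *Fix a tree decomposition of $Q$ of width $w$. For each node $u$, let $g_u$ be a real function on $C(B_u)$ that can be evaluated in constant time. Then*

$$Z=\sum_{x\in C(V)}\ \prod_u g_u(x|_{B_u})$$

*can be computed in time $O(N^w)$.*

Section 3.1 gives the recursion, and the Appendix proves both propositions. The main theorem is a corollary.

**Theorem 3.3** (Schleich [15]) *Let $Q$ be any fixed join query. In the cost model of Section 2.1, least squares parameters of any linear function over features of $Q(\mathbf D)$ can be computed in time $O(|\mathbf D|^{\mathit{fhtw}(Q)})$.*

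*Proof.* Take a tree decomposition of width $\mathit{fhtw}(Q)$ and write

$$\mathrm{Cofactor}[j,k]=\sum_{x\in C(V)}x_j\,x_k\prod_R n_R(x).$$

Each of the factors $x_j$, $x_k$ and $n_R(x)$ depends only on the attributes of a single bag, and is available in constant time from the index of Section 4. Assign each factor to one such bag, and let $g_u$ be the product of the factors assigned to $u$. Proposition 3.2 computes each of the constantly many cofactors within the stated time. Section 2.2 then yields the parameters. □

### 3.1 Cofactor Computation over any Tree Decomposition

Fix an order of the attributes. The procedure $\mathrm{Sum}(u,t)$ takes a node $u$ and a consistent tuple $t$ over a subset of $B_u$. It caches its results, so that it is evaluated at most once for each pair $(u,t)$. It has two rules.

**Extend.** If $t$ does not assign all of $B_u$, let $A$ be the first unassigned attribute of $B_u$, and return

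$$\sum_{a\,:\ (t,a)\text{ is consistent}}\mathrm{Sum}\big(u,(t,a)\big),$$

where $a$ ranges over values for $A$.

**Descend.** If $t$ assigns all of $B_u$, return

$$g_u(t)\prod_{c\text{ child of }u}\mathrm{Sum}\big(c,\ t|_{B_u\cap B_c}\big).$$

We obtain $Z$ by calling $\mathrm{Sum}$ on the root and the empty tuple.

**Example 3.4** Consider the query of Example 2.1 on a database without duplicates. The recursion evaluates

$$\mathrm{Cofactor}[1,4]=\sum_{x_1}\sum_{x_2}\sum_{x_3}x_1\Big(\sum_{x_4}x_4\Big),$$

where each sum runs over consistent extensions. The bracket belongs to the child bag and is computed at most once for each value $x_3$. The searches for $x_3$ inspect at most $16N^{3/2}$ candidates in total, by Proposition 3.1 with $m=4$ and $S=\{A_1,A_2\}$. □

### 3.2 Extending to Non-linear Basis Functions

The proof of Theorem 3.3 uses only that each feature splits into factors that fit in bags.

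**Theorem 3.5** *Fix a tree decomposition of $Q$ of width $w$. Suppose that each feature and the label is a product of constantly many functions, each computable in constant time from the attributes of one bag. Then least squares parameters can be computed in time $O(|\mathbf D|^w)$.*

In particular, polynomial terms and feature interactions keep the exponent $\mathit{fhtw}(Q)$, as is also known from [1].

For general basis functions, the dissertation forms a query $Q_\sigma$ and a database $\mathbf D_\sigma$. For each basis function, it adds the duplicate-free projection of $Q(\mathbf D)$ onto the arguments of that function. Given $\mathbf D_\sigma$, Theorem 3.5 yields time $O(|\mathbf D_\sigma|^{\mathit{fhtw}(Q_\sigma)})$.

The statement in [15, Theorem 3.8] has $|\mathbf D|$ in place of $|\mathbf D_\sigma|$. We do not claim that version. The added relations can be much larger than $\mathbf D$, and for basis functions that are accessible only by evaluation the difference matters.

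**Example 3.6** Let $Q=R_1(A_1)\bowtie R_2(A_2)$ with $R_1=R_2=\{1,\dots,k\}$. Predict $x_1$ by $\theta\,\phi(x_1,x_2)$, without intercept. Here $\mathit{fhtw}(Q_\sigma)=1$ and $|\mathbf D|=2k$. For $\phi\equiv1$ the optimal parameter is $(k+1)/2$. Changing a single value $\phi(a,b)$ to 2 gives

$$\frac{k^2(k+1)/2+a}{k^2+3},$$

which is smaller because $a<3(k+1)/2$. A deterministic exact learner must therefore evaluate $\phi$ at all $k^2$ points. □

## 4 Implementation

The recursion needs one index. For each relation $R$, and each restriction $s$ of a row of $R$ to a subset of its attributes, we store the count $n_R(s)$. For each remaining attribute $A$ of $R$, we also store the list of distinct $A$-values in the rows that agree with $s$. A row has constantly many restrictions, so one scan of the database builds the index in time $O(N)$.

Any count $n_R(t)$ is then one lookup, with a missing key meaning zero, and consistency is tested in constant time. To find the consistent extensions of a consistent tuple $t$ by $A$, choose a relation $R\ni A$ that attains $d_A(t)$ and test each value in its list. The list contains every consistent extension and has length at most $d_A(t)$. The search thus takes time $O(d_A(t))$.

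Hashing provides the dictionaries in expected constant time per operation. If values have $O(\log N)$ bits, direct addressing in lazily initialised arrays of polynomial size provides them in worst-case constant time [4, Exercise 2.12].

## 5 Related work

### 5.1 Aggregates and learning over joins

Theorem 3.3 and its reduction to cofactors are due to Schleich, Olteanu and Ciucanu [15, 16], who build on the factorised joins of Olteanu and Závodný [14]. The same exponent follows from InsideOut [3] and AJAR [9], which call worst-case optimal join algorithms as subroutines.

The recursion of Section 3.1 is a form of backtracking with caching. Close relatives are recursive conditioning [6], the cached trie join of Kalinsky, Etsion and Kimelfeld [10], and the aggregate computation in AC/DC [2]. Its correctness is the usual distributivity argument.

### 5.2 Size bounds and worst-case optimal joins

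Grohe and Marx [8] and Atserias, Grohe and Marx [5] bound join sizes by an entropy argument. Ngo, Porat, Ré and Rudra [12] gave the first algorithm that matches the bound. Veldhuizen [17] and Capelli, Irwin and Salvati [7] give simple algorithms whose time is bounded by the worst-case output size, up to logarithmic factors. To obtain the exponent $\rho^*$ from their analyses, one still needs the AGM bound.

Two works are closest to Proposition 3.1. Ngo, Ré and Rudra [13] analyse Generic Join with the weights $\prod_R n_R(t)^{\lambda_R}$ that we use. They bound the length of a shortest list by such a weight, and they control the sum of the weights with Hölder's inequality (Lemma 4.1 of the arXiv version). Kim, Ha, Fletcher and Han [11, Lemma 2] bound the ratio of successive weights by the largest relative degree, in order to justify an acceptance probability in a join sampler. This is essentially the first inequality in (A.2) below, and a size bound with a constant loss is implicit in their sampler.

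Our step is to sum that inequality in place of Hölder's, to derive it and the list bound from the single fact (A.1), and to apply the result directly to the cached recursion.

## 6 Conclusions and Future Work

Learning a linear model over a fixed join in time $O(|\mathbf D|^{\mathit{fhtw}(Q)})$ needs only distributivity and a comparison between a geometric mean and a minimum. The price is the factor $m^{|S|}$ in Proposition 3.1, which depends on the query alone and does not affect the theorem.

We leave open whether a similar loss of constants can simplify the analysis of algorithms that combine several tree decompositions.

## Bibliography

[1] M. Abo Khamis, H. Q. Ngo, X. Nguyen, D. Olteanu, and M. Schleich. Learning models over relational data using sparse tensors and functional dependencies. *TODS*, 45(2), 2020. arXiv:1703.04780.

[2] M. Abo Khamis, H. Q. Ngo, X. Nguyen, D. Olteanu, and M. Schleich. AC/DC: In-database learning thunderstruck. arXiv:1803.07480, 2018.

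[3] M. Abo Khamis, H. Q. Ngo, and A. Rudra. FAQ: Questions asked frequently. In *PODS*, 2016. arXiv:1504.04044.

[4] A. V. Aho, J. E. Hopcroft, and J. D. Ullman. *The Design and Analysis of Computer Algorithms*. Addison-Wesley, 1974.

[5] A. Atserias, M. Grohe, and D. Marx. Size bounds and query plans for relational joins. In *FOCS*, 2008.

[6] A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126:5–41, 2001.

[7] F. Capelli, O. Irwin, and S. Salvati. A simple algorithm for worst case optimal join and sampling. arXiv:2409.14094, 2024.

[8] M. Grohe and D. Marx. Constraint solving via fractional edge covers. *ACM Transactions on Algorithms*, 11(1), 2014.

[9] M. Joglekar, R. Puttagunta, and C. Ré. AJAR: Aggregations and joins over annotated relations. In *PODS*, 2016.

[10] O. Kalinsky, Y. Etsion, and B. Kimelfeld. Flexible caching in trie joins. arXiv:1602.08721, 2016.

[11] K. Kim, J. Ha, G. Fletcher, and W.-S. Han. Guaranteeing the Õ(AGM/OUT) runtime for uniform sampling and size estimation over joins. In *PODS*, 2023. arXiv:2304.00715.

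[12] H. Q. Ngo, E. Porat, C. Ré, and A. Rudra. Worst-case optimal join algorithms. In *PODS*, 2012.

[13] H. Q. Ngo, C. Ré, and A. Rudra. Skew strikes back: New developments in the theory of join algorithms. *SIGMOD Record*, 42(4), 2013. arXiv:1310.3314.

[14] D. Olteanu and J. Závodný. Size bounds for factorised representations of query results. *TODS*, 40(1), 2015.

[15] M.-J. Schleich. *Learning Regression Models over Factorised Joins*. MSc dissertation, University of Oxford, 2015.

[16] M. Schleich, D. Olteanu, and R. Ciucanu. Learning linear regression models over factorized joins. In *SIGMOD*, 2016.

[17] T. L. Veldhuizen. Triejoin: A simple, worst-case optimal join algorithm. In *ICDT*, 2014. arXiv:1210.0481.

## Appendix

### Proofs

#### Proof of Proposition 3.1

Let $\lambda$ be a fractional edge cover of $B$ of total weight $\rho^*(B)$. For any numbers $z_R\ge1$ and any $A\in B$,

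$$\min_{R\ni A}z_R\ \le\ \prod_R z_R^{\lambda_R}, \tag{A.1}$$

because every factor is at least 1 and the exponents of the relations $R\ni A$ sum to at least 1.

Give each consistent tuple the weight $W(t)=\prod_R n_R(t)^{\lambda_R}$. Then $W(t)\ge1$, and (A.1) with $z_R=n_R(t)$ gives $d_A(t)\le W(t)$. Both claims therefore follow once we show that the total weight of $C(S)$ is at most $m^{|S|}N^{\rho^*(B)}$.

Let $(t,a)$ be a consistent extension of $t$ by any unassigned attribute $A\in B$. Apply (A.1) with $z_R=n_R(t)/n_R(t,a)$ and take reciprocals:

$$\frac{W(t,a)}{W(t)}\ \le\ \max_{R\ni A}\frac{n_R(t,a)}{n_R(t)}\ \le\ \sum_{R\ni A}\frac{n_R(t,a)}{n_R(t)}. \tag{A.2}$$

By (2.1), each fraction on the right sums over $a$ to at most 1. The consistent extensions of $t$ by $A$ thus weigh at most $m\,W(t)$ together.

The empty tuple has weight $\prod_R|R|^{\lambda_R}\le N^{\rho^*(B)}$. Adding the attributes of $S$ one at a time reaches every tuple of $C(S)$ through consistent tuples, and each addition multiplies the total weight by at most $m$. □

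#### Proof of Proposition 3.2

*Correctness.* Let all attributes range over the finite set of values in $\mathbf D$, and set $g_u=0$ on inconsistent tuples. Every relation lies in a bag, so a tuple over $V$ is consistent exactly when all its restrictions to bags are. Hence $Z$ is the sum of $\prod_u g_u(x|_{B_u})$ over *all* tuples $x$ over $V$.

Let $T_u$ be the subtree rooted at $u$, and let $V_u$ be the union of its bags. We claim that

$$\mathrm{Sum}(u,t)=\sum_{\substack{y\text{ over }V_u\\ y\text{ extends }t}}\ \prod_{v\in T_u}g_v(y|_{B_v}).$$

At the root, with $t$ empty, this is $Z$. We use induction on the height of $u$, and then on the number of unassigned attributes of $B_u$.

- **Extend** groups the terms by the value $a$ of $A$. If $(t,a)$ is inconsistent, then $g_u(y|_{B_u})=0$ throughout its group, so the group may be omitted.
- **Descend** applies distributivity. Let $c$ be a child of $u$. By connectedness, any attribute that $V_c$ shares with $B_u$, or with the subtree of another child, lies in $B_u\cap B_c$. Choosing $y$ therefore amounts to choosing, independently for each child $c$, an extension of $t|_{B_u\cap B_c}$ to $V_c$. The sum factorises as the rule states.

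*Time.* Each pair $(u,t)$ is evaluated at most once, and $t\in C(S)$ for some $S\subseteq B_u$. Apart from the first evaluations of the calls it makes, an evaluation costs $O(d_A(t))$ under **Extend**, by Section 4, and $O(1)$ under **Descend**. The rule and the attribute $A$ depend only on $u$ and $S$. By Proposition 3.1 with $B=B_u$, the total cost for each of the constantly many pairs $(u,S)$ is $O(N^w)$. Building the index takes time $O(N)$, which is within this bound since $w\ge1$. □

#### Proof of Theorem 3.5

Each cofactor is the sum over $x\in C(V)$ of $\prod_R n_R(x)$ times two of the features or the label. By assumption, this summand is a product of constantly many factors, each computable in constant time from one bag. Group the factors by bag, apply Proposition 3.2, and solve the linear system of Section 2.2. □
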